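# Comparing Positive Navigational Languages Is Decidable for Path Queries and Undecidable for Boolean Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigational query language for graphs arises by adding operators on binary relations to union, composition, and identity. So far, such languages have been compared for one list of operators at a time. We treat the comparison as a decision problem, for arbitrary finite sets of *positive* operators: those defined by unions of connected conjunctive queries. When languages are compared over all finite vocabularies of edge labels, the problem is decidable for path queries. For boolean queries, expressed by nonemptiness, it is undecidable, even if the language to be simulated is fixed and all operators are written using only union, composition, identity, intersection, and converse. For general positive operators, the boolean problem is already undecidable over a single edge label. We also show that every separation between positive languages is witnessed by one finite graph (for path queries) or by one pair of finite graphs (for boolean queries).

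## 1 Introduction

Graph data is largely queried by navigation, and languages for navigation, such as XPath and its relatives for graphs, are at heart algebras of binary relations. Each adds its own selection of operators to a core of union, composition, and identity. Anyone designing or optimizing such a language needs to know which selections can simulate which others.

Fletcher et al. [5] answered this question for six features from Tarski's calculus of relations [11]: intersection, difference, projection, coprojection, converse, and diversity. They did so for *path queries*, which return a relation, and for *boolean queries*, which ask whether that relation is nonempty. The boolean level was much the harder one, because it has *collapses*: a language may express all boolean queries of another without expressing its operators. For instance, projection can take the place of converse. Similar analyses have since been carried out for transitive closure [10] and for trees [6]. Each concerns a fixed list of operators and needs its own arguments.

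Our goal is to determine whether there is a general method. We allow any finite set of operators defined by unions of connected conjunctive queries, and call these operators *positive*. Intersection, converse, projection, and the equality test of XPath are examples. As in [5], languages are compared over all finite vocabularies unless stated otherwise. We obtain the following.

- For boolean queries, there is no general method: the comparison problem is $\Pi^0_1$-complete. This holds even when the language to be simulated is fixed and both languages lie inside the fragment $\mathcal N(\cap,{}^{-1})$ of [5] (Theorem 6.1). With general positive operators, it holds over every fixed vocabulary, including a single label (Theorem 6.2).
- For path queries, the comparison problem is decidable (Theorem 5.1).
- At both levels, every separation is *strong*: one finite graph, or one pair of finite graphs, defeats all expressions at once (Theorem 3.2). Fletcher et al. wondered whether there is a deeper reason why their separations were so often strong. For positive languages, the reason is homomorphism duality. In particular, their separation of projection from converse and diversity can be made strong (Corollary 3.3).
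- There is no collapse when the language to be simulated has intersection and each added operator of the other is a single conjunctive query using every argument once (Theorem 6.4).

The first result is the main one. Its difficulty is that operators mention no particular edge labels and may be applied to any arguments, including the identity. An expression therefore cannot be made to follow a grammar, and a computation encoded in it is easily skipped or restarted. We overcome this with an idea loosely inspired by secret sharing [9]. The simulating language delivers each intermediate result as a tuple of relations whose intersection is that result, while it lacks intersection itself. The surplus pairs in these relations carry a computation of a Turing machine that no expression can shake off. The simulation is correct precisely if this computation never produces a certain output.

The duality that we use is due to Nešetřil and Ossona de Mendez [7, 8]; only its application to operators is ours. The bounded treewidth of unfolded expressions, on which we rely, also underlies the test of Chaudhuri and Vardi [4] for containment of Datalog in unions of conjunctive queries. Whether given connectives define another is a classical question in propositional and modal logic, surveyed in [2]; it is the counterpart of our path problem. Recent work on the calculus of relations has addressed finite generation of fragments [3] and succinctness [12]. To our knowledge, neither comparison problem has been considered for arbitrary positive operators.

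Section 2 introduces the languages, and Section 3 shows that separations are strong. Section 4 contains the main construction. Sections 5 and 6 draw the conclusions for path queries and for boolean queries, and Section 7 lists open problems.

## 2 Preliminaries

Let $\Lambda$ be a finite, nonempty set of edge labels. A *graph* $G$ over $\Lambda$ consists of a set of nodes and a binary relation $G(R)$ on it for each $R\in\Lambda$. Connectedness, treewidth, and tree-depth refer to the underlying undirected graph. We write $G+H$ for disjoint union.

A *pattern* $Q$ is a finite connected graph with a source node $s$ and a target node $t$, which may coincide. It defines the path query
$$Q(G)=\{(h(s),h(t))\mid h:Q\to G \text{ is a homomorphism}\}.$$
A *positive query* is a finite union of patterns. A *positive operator* is a positive query whose labels are regarded as its arguments.

For a finite set $O$ of positive operators, the expressions of $\mathcal N(O)$ are built from edge labels, $\emptyset$, and $\mathit{id}$, using union, composition, and the operators in $O$. Composition is read from left to right. Every expression of $\mathcal N(\cap,{}^{-1})$ defines a positive operator. Examples are $X^\circ=X\cap\mathit{id}$ and the projections $\pi_1(X)=(X\circ X^{-1})^\circ$ and $\pi_2(X)=(X^{-1}\circ X)^\circ$. A node $u$ is a *loop* of a relation if that relation contains $(u,u)$. In proofs, $\top$ denotes the full relation on the nodes; it is not an expression.

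**Definition 2.1.** We write $\mathcal N(O_1)\le^{\rm path}\mathcal N(O_2)$ if, over every $\Lambda$, each expression of $\mathcal N(O_1)$ is equivalent to one of $\mathcal N(O_2)$. We write $\mathcal N(O_1)\le^{\rm bool}\mathcal N(O_2)$ if, over every $\Lambda$, for each expression of $\mathcal N(O_1)$ there is one of $\mathcal N(O_2)$ that is nonempty on exactly the same graphs.

We use some standard facts [1]. Positive queries are preserved by homomorphisms, and $q(G+H)=q(G)\cup q(H)$. A pattern $Q$ is contained in $q$ if and only if $(s,t)\in q(Q)$. Nonemptiness of $Q$ implies nonemptiness of $q$ if and only if $q(Q)\ne\emptyset$. Thus, equivalence of two given expressions is decidable at either level, and it makes no difference whether infinite graphs are admitted.

Every expression is the union of finitely many patterns, its *expansions*. An expansion is obtained by choosing a pattern of the outermost operator and replacing each edge by an expansion of the corresponding argument. Suppose that all patterns in $O$ have at most $\beta\ge3$ nodes. By induction, every expansion has a tree decomposition with bags of size at most $\beta$, one of which contains both source and target. So all expansions in $\mathcal N(O)$ have treewidth below $\beta$.

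**Remark 2.2.** In [5], graphs have no isolated nodes. This does not affect Definition 2.1: one can interpret a fresh label as the identity on all nodes, and afterwards replace that label by $\mathit{id}$.

## 3 Tools to establish separation

The following lemma is the restricted duality theorem of [7, 8], for labeled directed graphs. We include their construction to show that labels, directions, and loops cause no trouble.

**Lemma 3.1.** *For every positive query $q$ and every $\beta$, there is a finite graph $D$ with $q(D)=\emptyset$ such that every finite graph $H$ of treewidth below $\beta$ with $q(H)=\emptyset$ has a homomorphism to $D$.*

*Proof.* Let $p\ge2$ bound the number of nodes in the patterns of $q$. By [7], there is $N\ge p$ such that every graph of treewidth below $\beta$ has a node coloring with $N$ colors in which any $p$ color classes induce a subgraph of tree-depth at most $p$.

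The canonical conjunctive sentence of a graph of tree-depth at most $p$ can be written with quantifier rank at most $p$. Hence these graphs fall into finitely many classes of homomorphic equivalence. Let $K$ be the disjoint union of one representative of each class on which $q$ is empty. Then $q(K)=\emptyset$.

A node of $D$ is a pair $(i,f)$, where $i$ is a color and $f$ assigns a node of $K$ to each set $I$ of $p$ colors containing $i$. There is an $R$-edge from $(i,f)$ to $(i',f')$ if $(f(I),f'(I))\in K(R)$ for all $I$ containing both $i$ and $i'$.

Any $p$ nodes of $D$ have their colors in a common $I$, and $(i,f)\mapsto f(I)$ maps the subgraph they induce homomorphically to $K$. So $q(D)=\emptyset$. Given $H$, choose a coloring $\chi$ as above and, for each $I$, a homomorphism $h_I$ to $K$ from the subgraph induced by the colors in $I$. Then $v\mapsto(\chi(v),\,I\mapsto h_I(v))$ is a homomorphism from $H$ to $D$. ∎

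**Theorem 3.2.** *Let $O$ be a finite set of positive operators and let $q$ be a positive query.*

1. *There is a finite graph $G$ such that every $e\in\mathcal N(O)$ with $e(G)=q(G)$ is equivalent to $q$.*
2. *If the boolean query $q\neq\emptyset$ is not expressible in $\mathcal N(O)$, then there are finite graphs $G_1$ and $G_2$ with $q(G_1)\ne\emptyset$ and $q(G_2)=\emptyset$ such that every $e\in\mathcal N(O)$ is empty on both or nonempty on both.*

*Proof.* We begin with (2). Take $D$ from Lemma 3.1, with $\beta$ as in Section 2. If $e(D)=\emptyset$, then no expansion of $e$ maps to $D$, so $q$ is nonempty on every expansion of $e$. Hence
$$e(D)=\emptyset\quad\Longrightarrow\quad\text{nonemptiness of $e$ implies nonemptiness of $q$.}\tag{1}$$
Suppose that for each pattern $Q$ of $q$ some expression were nonempty on $Q$ and empty on $D$. The union of these expressions would then express $q\ne\emptyset$. So there is a pattern $Q$ without such an expression, and we take $G_1=D+Q$ and $G_2=D$.

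For (1), let $S$ and $T$ be fresh labels, and take $D$ for the query $S\circ q\circ T$. Let $G$ be the disjoint union of the patterns of $q$ and of $D$ without its $S$- and $T$-edges. Assume $e(G)=q(G)$. Agreement on the patterns of $q$ gives $q\subseteq e$. Agreement on $D$ gives $(S\circ e\circ T)(D)=\emptyset$, so by implication (1), nonemptiness of $S\circ e\circ T$ implies nonemptiness of $S\circ q\circ T$. Interpreting $S$ and $T$ as single loops yields $e\subseteq q$. ∎

Proposition 4.1 of [5] gives a boolean query of $\mathcal N(\pi_1,\pi_2)$ that cannot be expressed with converse and the diversity relation $\mathit{di}=\{(u,v)\mid u\ne v\}$. Its proof does not provide a single pair of graphs.

**Corollary 3.3.** *Some pair of finite graphs is distinguished by a boolean query of $\mathcal N(\pi_1,\pi_2)$, but by no boolean query of $\mathcal N({}^{-1},\mathit{di})$.*

*Proof.* Apply Theorem 3.2(2) to that query and $\mathcal N({}^{-1})$. In both graphs, replace every node by two copies and every edge by all four edges between the copies. Positive boolean queries keep their values. An expression of $\mathcal N({}^{-1},\mathit{di})$ is a union of expressions $e_0\circ\mathit{di}\circ e_1\circ\dots\circ\mathit{di}\circ e_d$ with all $e_j\in\mathcal N({}^{-1})$. Such an expression is nonempty on a doubled graph exactly when every $e_j$ is nonempty on the original, since we can match $e_j$ in copy $j \bmod 2$. ∎

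## 4 The power of sealed relations

Fix a $\Sigma^0_1$-complete set $W\subseteq\mathbb N$. In this section we construct a set $O$ of two operators and, computably in $m$, a finite set $O_m$ of operators. All of them are defined by expressions of $\mathcal N(\cap,{}^{-1})$. We prove a collapse and a separation.

**Proposition 4.1.** *If $m\notin W$, then $\mathcal N(O)\le^{\rm bool}\mathcal N(O_m)$.*

**Proposition 4.2.** *If $m\in W$, then $\mathcal N(O)\not\le^{\rm bool}\mathcal N(O_m)$.*

### 4.1 The operators

**A machine and an automaton.** Fix a Turing machine with tape cells $0,1,2,\dots$ and a state $\mathsf{out}$ that enumerates $W$ as follows. Started on the blank tape, it is at some moment in state $\mathsf{out}$ with its head on cell $m$ if and only if $m\in W$. Configurations are written as finite words in the usual way. We write $\kappa\vdash\kappa'$ for one step between configurations of equal length. A configuration is *reachable* if it arises by such steps from the initial configuration of its length.

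Let $\Gamma$ be the alphabet of configurations, extended with a start symbol $\triangleright$ and a padding symbol $\square$. By a standard construction, there is a nondeterministic finite automaton over $\Gamma\times\Gamma$, reading two words of equal length in parallel, with the following properties.

- The transitions leaving the initial state $q_0$ read $(\triangleright,\triangleright)$. No other transition reads $\triangleright$, and none enters $q_0$.
- There are four states $\mathsf{init},\mathsf{step},\mathsf{left},\mathsf{zero}$. The only transition leaving each of them is a loop reading $(\square,\square)$.
- These states can be reached exactly on the pairs $(\triangleright\kappa\square^j,\triangleright\kappa'\square^j)$ with $j\ge1$ that satisfy, respectively:
  - $\mathsf{init}$: $\kappa=\kappa'$ is an initial configuration;
  - $\mathsf{step}$: $\kappa\vdash\kappa'$;
  - $\mathsf{left}$: $\kappa$ is in state $\mathsf{out}$, and $\kappa'$ is $\kappa$ with the head one cell further left;
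  - $\mathsf{zero}$: $\kappa=\kappa'$ is in state $\mathsf{out}$ with the head on cell $0$.

A *slot* is a pair $(q,i)$ with $q\ne q_0$ a state and $i\in\{1,2,3,4\}$. We identify the slots with the numbers $1,\dots,k$. The set $\Sigma$ of *letters* consists of

- the *working letters* $(\gamma,j)\in\Gamma\times\mathbb Z_4$, where $j$ is called the *phase*; and
- the *tag letters* $\langle\sigma,j\rangle$, where $\sigma$ is a slot and $j\in\mathbb Z_{2\sigma+1}$.

Choose distinct primes $p_a>7$ for $a\in\Sigma$. Put $\ell_a=7p_a$, $\ell=\max_a\ell_a$, and $c=2\ell+4$.

**The set $O$.** For arguments $X$ and $B$, we abbreviate
$$
\begin{aligned}
U&=(\mathit{id}\cup X\cup X^{-1}\cup B\cup B^{-1})^c,\\
\lambda_a&=(B^{\ell_a})^\circ,\\
\alpha&=(X\circ X)^\circ\ \cup\ (X\circ B)^\circ\ \cup\ \bigcup_{a\ne a'}\lambda_a\circ\lambda_{a'}.
\end{aligned}
$$
The relation $U$ is reflexive and symmetric. A node *shows* the letter $a$ if it is a loop of $\lambda_a$, and it is *calm* if it is not a loop of $\alpha$. Now define
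$$
\begin{aligned}
\mathrm{Alarm}(X,B)&=U^2\circ\alpha\circ U^2,\\
F(X,B)&=(B\circ X^{-1}\circ B)\cup\mathrm{Alarm}(X,B),\\
E(X,Y)&=\pi_1(X\cap Y),
\end{aligned}
$$
and let $O=\{F,E\}$.

**The set $O_m$.** First, $O_m$ contains operators $F_0,\dots,F_k$ with arguments $X_0,\dots,X_k,B_0,B_1$. In their definition, $X$ stands for $X_0\cap\dots\cap X_k$ and $B$ for $B_0\cap B_1$, and $U,\lambda_a,\alpha$ are as above. Put $K_{q_0}=U$ and, for states $q\ne q_0$ and slots $\sigma$,
$$
K_q=U\cap X_{(q,1)}\cap X_{(q,2)}\cap X_{(q,3)}^{-1}\cap X_{(q,4)}^{-1},
\qquad T_\sigma=U\cap X_\sigma\cap X_\sigma^{-1}.
$$
For $\gamma,\delta\in\Gamma$, let
$$[\gamma,\delta](Y)=\bigcup_{j\in\mathbb Z_4}\lambda_{(\gamma,j)}\circ Y\circ\lambda_{(\delta,j+1)}.$$
Let $K'_q$ be the union of $[\gamma,\delta](K_{q'})$ over all transitions from a state $q'$ to $q$ reading $(\gamma,\delta)$. For $q=\mathsf{init}$, we add the summand
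$$[\square,\square]\big(\pi_2(K_{\mathsf{init}})\circ K_{\mathsf{step}}\big).\tag{2}$$
Put $J_0=\mathit{id}$ and, for a slot $\sigma=(q,i)$,
$$
J_\sigma=\bigcup_j\lambda_{\langle\sigma,j\rangle}\circ U\circ\big(\lambda_{\langle\sigma,j-1\rangle}\cup\lambda_{\langle\sigma,j+1\rangle}\big)\ \cup\
\begin{cases}K'_q&\text{if } i\le2,\\ (K'_q)^{-1}&\text{if } i\ge3.\end{cases}
$$
Write $Y\odot Z=(Y\circ Z)\cap U$, associating to the left, and let
$$
\omega=\bigcup_\sigma\big(T_\sigma^{\odot(2\sigma-1)}\big)^\circ\ \cup\
\bigcup_{\sigma\ne\tau}\big((T_\sigma\cap T_\tau)^{\odot(2k+1)}\big)^\circ\ \cup\
\pi_1\big(K_{\mathsf{init}}\odot\underbrace{K_{\mathsf{left}}\odot\dots\odot K_{\mathsf{left}}}_{m}\odot K_{\mathsf{zero}}\big).
$$
This is the only place where $m$ occurs. For $0\le\sigma\le k$, define
$$F_\sigma=F(X,B)\ \cup\ (U\circ\omega\circ U)\ \cup\ J_\sigma.$$
Informally, the relations $J_\sigma$ advance the automaton by one letter. The first two parts of $\omega$ spoil the result if arguments are put in the wrong slots, and the third spoils it if the machine outputs $m$.

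Second, $O_m$ contains operators $C_0,\dots,C_k$ with arguments $X_0,\dots,X_k,Y_0,\dots,Y_k$. With $X=\bigcap_\sigma X_\sigma$ and $Y=\bigcap_\sigma Y_\sigma$, they are
$$
C_0=(X\circ Y)\cup\mathit{id},\qquad
C_\sigma=(X\circ Y)\cup(Y^\circ\circ X_\sigma\circ Y^\circ)\cup(X^\circ\circ Y_\sigma\circ X^\circ)\quad(\sigma\ge1).
$$

Finally, for an operator $\Theta$, let $\Theta^\cap$ be the operator of twice the arity in which each argument is replaced by the intersection of two arguments. We set
$$O_m=\{F_0,\dots,F_k,\ C_0,\dots,C_k,\ \mathrm{Alarm}^\cap,\ E^\cap\}.$$

### 4.2 Proof of Proposition 4.1

Throughout this subsection, $m\notin W$. A *memory* is a pair in $\Gamma^*\times\Sigma$. A pair of memories $((\xi,a),(\xi',a'))$ is a *$q$-pair*, for a state $q\ne q_0$, if $a$ and $a'$ are working letters with phases $j$ and $j+1$ for some $j$, and

- for $q\ne\mathsf{init}$, the automaton can reach $q$ on $(\xi,\xi')$;
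- for $q=\mathsf{init}$, we have $\xi'=\triangleright\kappa\square^d$ with $d\ge1$ and $\kappa$ reachable.

It is a *$\sigma$-tag pair* if $a=\langle\sigma,j\rangle$ and $a'=\langle\sigma,j\pm1\rangle$ for some $j$. For a slot $\sigma=(q,i)$, the *$\sigma$-legal* pairs are the $\sigma$-tag pairs, together with the $q$-pairs if $i\le2$, and with their converses if $i\ge3$. The two memories in a legal pair always differ.

**Definition 4.3.** Relations $s_0,\dots,s_k$ *seal* a relation $r$ if $s_0=r\cup\mathit{id}$, every $s_\sigma$ contains $r$, and there is an assignment $\mu$ of memories to nodes with the following property. For every slot $\sigma$ and every $(u,v)\in s_\sigma-r$ such that neither $u$ nor $v$ is a loop of $r$, the pair $(\mu(u),\mu(v))$ is $\sigma$-legal.

In this situation $s_1$ has the same loops as $r$. Hence $s_0\cap s_1=r$, and the intersection of all $s_\sigma$ equals $r$ as well.

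**Lemma 4.4.** *If $\bar s$ seals $r$ and $\bar s'$ seals $r'$, then the relations $C_\sigma(\bar s,\bar s')$ seal $r\circ r'$.*

*Proof.* Let $\mu$ and $\mu'$ be the two assignments. Use $\mu$ on the loops of $r'$ and $\mu'$ elsewhere. Consider a pair $(u,v)\in C_\sigma(\bar s,\bar s')-(r\circ r')$, with $\sigma\ge1$ and neither endpoint a loop of $r\circ r'$.

If the pair comes from the second summand of $C_\sigma$, then $u$ and $v$ are loops of $r'$. So they are not loops of $r$, and $(u,v)\in s_\sigma-r$. The pair is thus legal under $\mu$. If it comes from the third summand, then $u$ and $v$ are loops of $r$. So they are not loops of $r'$, and $(u,v)\in s'_\sigma-r'$. The pair is thus legal under $\mu'$. ∎

**Lemma 4.5.** *If $\bar s$ seals $r$ and $B=B_0\cap B_1$, then the relations $F_\sigma(\bar s,B_0,B_1)$ seal $F(r,B)$.*

*Proof.* Here $X=r$. Let $\mu$ be the given assignment. If $u$ and $v$ are calm, then neither is a loop of $r$, and at least one of $(u,v)$ and $(v,u)$ lies outside $r$. Moreover, a tag pair is legal for only one slot. So for calm $u$ and $v$:

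- (a) if $(u,v)\in T_\sigma$, then $(\mu(u),\mu(v))$ or its converse is $\sigma$-legal;
- (b) if $(u,v)\in K_q$ with $q\ne q_0$, then $(\mu(u),\mu(v))$ is a $q$-pair.

We first show that $U\circ\omega\circ U\subseteq\mathrm{Alarm}(r,B)$. A loop $z$ of $\omega$ is witnessed by a walk all of whose nodes are $U$-related to $z$. It suffices to show that one of these nodes is not calm, so assume that all are.

For the first part of $\omega$, by (a), the letters in the memories along the walk are either all working letters or all tag letters of $\sigma$. In the former case, the phases alternate in parity, so a closed walk has even length. In the latter, we obtain a closed walk of length $2\sigma-1$ in a cycle of length $2\sigma+1$. Both are impossible. For the second part of $\omega$, only working letters can occur, and parity again gives a contradiction. For the third part, (b) yields a reachable configuration in state $\mathsf{out}$ with the head on cell $m$, contradicting $m\notin W$.

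Hence $F_\sigma=F(r,B)\cup J_\sigma$. We define a new assignment $\mu'$. If $u$ shows exactly one letter $a$, and $\xi$ is the word in $\mu(u)$, let
$$
\mu'(u)=\begin{cases}
(\triangleright,a)&\text{if }a=(\triangleright,j),\\
(\xi\gamma,a)&\text{if }a=(\gamma,j)\text{ with }\gamma\ne\triangleright,\\
(\xi,a)&\text{if $a$ is a tag letter.}
\end{cases}
$$
On other nodes, $\mu'$ is arbitrary.

Let $(u,v)\in J_\sigma$, where $\sigma\geq1$ and $u$ is not a loop of $F(r,B)$. Then all nodes $U^2$-related to $u$ are calm. These include $u$, $v$, and the node witnessing the projection in (2), if that summand is used. In particular, $u$ and $v$ each show exactly one letter. If $(u,v)$ comes from the first part of $J_\sigma$, the new memories form a $\sigma$-tag pair. Otherwise, $(u,v)$ or its converse, according to the slot, lies in $K'_q$. The corresponding new memories form a $q$-pair, as follows.

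- For a transition from $q_0$, both new words are $\triangleright$, and the automaton reaches $q$ on them.
- For a transition from a state other than $q_0$ and $\mathsf{init}$, the run given by (b) extends to the new words. If it ends in $\mathsf{init}$, the configuration is initial, hence reachable.
- The loop at $\mathsf{init}$ only adds padding.
- For the summand (2), fact (b) shows that the first word holds a reachable configuration and the second holds its successor.

In each case, the definition of $[\gamma,\delta]$ provides the right phases. ∎

*Proof of Proposition 4.1.* Call a path query *sealable* if there are $k+1$ expressions of $\mathcal N(O_m)$ whose values seal its value on every graph. Each $f\in\mathcal N(O_m)$ is sealable, by $f\cup\mathit{id},f,\dots,f$. Furthermore, if queries $r_1,\dots,r_d$ are sealed by expressions $s_{j,\sigma}$, then
$$\bigcup_jr_j=\Big(\bigcup_js_{j,0}\Big)\cap\Big(\bigcup_js_{j,1}\Big).\tag{3}$$

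We show by induction that every $e\in\mathcal N(O)$ is a finite union of sealable queries. Labels, constants, and unions are immediate. For composition, distribute over union and apply Lemma 4.4. By (3), the queries $E(e_1,e_2)$ and $\mathrm{Alarm}(e_1,e_2)$ are expressible in $\mathcal N(O_m)$, and hence sealable. Finally, if $e_1=\bigcup_jr_j$, then
$$F(e_1,e_2)=\bigcup_jF(r_j,e_2)\ \cup\ \mathrm{Alarm}(e_1,e_2),$$
and each $F(r_j,e_2)$ is sealable by (3) and Lemma 4.5.

By (3) again, $e=f\cap g$ for some $f,g\in\mathcal N(O_m)$. So $e$ is nonempty exactly when $E^\cap(f,g,f,g)$ is. ∎

### 4.3 Proof of Proposition 4.2

Now let $m\in W$. Choose a computation $\kappa_1\vdash\dots\vdash\kappa_d$, with configurations of length $\nu$, from the initial configuration to one in state $\mathsf{out}$ with the head on cell $m$. Put $n=\nu+d+2$. Over the labels $L_0,\dots,L_{n+1}$, define
$$e_0=L_0,\qquad e_i=F(e_{i-1},L_i)\quad(1\le i\le n),\qquad e=E(e_n,L_{n+1}).$$
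We construct graphs with $e(G_1)\ne\emptyset$ and $e(G_2)=\emptyset$ such that every expression of $\mathcal N(O_m)$ that is nonempty on $G_1$ is also nonempty on $G_2$.

**The graph $G_1$** has nodes $x_i$ and $y_i$ for $0\le i\le n$. Write $P_i=(x_i,y_i)$. The only $L_0$-edge is $P_0$, and the only $L_{n+1}$-edge is $P_n$. For $1\le i\le n$, the $L_i$-edges are $(x_i,y_{i-1})$ and $(x_{i-1},y_i)$. By induction, $P_i\in e_i(G_1)$, so $e(G_1)\ne\emptyset$.

**The graph $G_2$** has nodes $(w,z,h)\in\Sigma^n\times\mathbb Z_N\times\mathbb Z_7$, where $N=\prod_ap_a$. We call $h$ the *height*. Let $t_i$ consist of all pairs along which the height rises by $2^i$ modulo 7. For $1\le i\le n$, consider the permutation
$$\rho_i(w,z,h)=(w,\ z+N/p_{w_i},\ h-2^i).$$
Its cycle through $(w,z,h)$ has length $\ell_{w_i}$ and visits all heights. Fix a node whose word is constant, and let $Z_i$ be its $\rho_i$-cycle. Let $b_i$ consist of $\rho_i$ and all pairs $(u,v)$ with $u\notin Z_i$ and $v\in Z_i$ along which the height drops by $2^i$. Put $b_0=t_0$ and $b_{n+1}=t_{n+1}\cup t_{n+1}^{-1}$, and let $G_2(L_i)=b_i$.

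We record four facts, where $1\le i\le n$.

- (G1) With $B=b_i$, the node $(w,z,h)$ shows $w_i$ and no other letter. Indeed, no edge leaves $Z_i$, so closed walks follow $\rho_i$. With $B\supseteq t_j$, every node shows every letter.
- (G2) We have $b_i\circ t_{i-1}^{-1}\circ b_i=t_i$, since $b_i$ contains a permutation and $-2^i-2^{i-1}-2^i\equiv2^i\pmod 7$.
- (G3) The relations $t_{i-1}\circ t_{i-1}$ and $t_{i-1}\circ b_i$ have no loops, whereas $t_i\circ b_i$ and $b_{n+1}\circ b_{n+1}$ do.
- (G4) If $r$ is any $t_j$ or $b_j$, then any two nodes are joined by a walk of between $1$ and $\ell+2$ steps along $r\circ r$ or its converse. For $t_j$, and so for $b_0$ and $b_{n+1}$, at most seven steps are needed. For $b_i$, step from both nodes into $Z_i$, and use that this cycle has odd length.

By (G1)–(G3), $e_i(G_2)=t_i$ for all $i$. As $t_n$ and $b_{n+1}$ are disjoint, $e(G_2)=\emptyset$.

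**The hidden computation.** We define relations $H_{i,\sigma}$ on $G_2$, for $0\le i<n$ and slots $\sigma$. Let $H_{0,\sigma}=\emptyset$. Let $H_{i,\sigma}$ be the value of $J_\sigma$ when each $X_\tau$ with $\tau\ge1$ is replaced by $H_{i-1,\tau}$, $B$ by $b_i$, and $U$ by $\top$.

**Lemma 4.6.** *For $0<i<n$, the relation $H_{i,\sigma}$ contains a symmetric cycle of length $2\sigma+1$. Moreover, $\omega$ is nonempty when each $X_\tau$ is replaced by $H_{n-1,\tau}$ and $U$ by $\top$.*

*Proof.* For the first claim, choose one node with $i$th letter $\langle\sigma,j\rangle$ for each $j$.

For the second, put $\kappa_0=\kappa_1$. Let $\kappa_{d+1},\dots,\kappa_{d+m}$ arise from $\kappa_d$ by moving the head left one cell at a time, and put $\kappa_{d+m+1}=\kappa_{d+m}$. Choose nodes $u_j$ whose first $n-1$ letters spell $\triangleright\kappa_j\square^d$, all with phase $j\bmod4$. Call the value of $K_q$ computed from the relations $H_{i,\tau}$ its value at level $i$.

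By induction on $i$, the pair $(u_j,u_{j+1})$ is in $K_q$ at level $i$ whenever the automaton can reach $q$ on the first $i$ symbols of the two words. The summand (2) then puts $(u_{j-1},u_j)$ in $K_{\mathsf{init}}$ at level $\nu+1+j$, successively for $j\le d$. So at level $n-1$, the walk $u_{d-1},u_d,\dots,u_{d+m+1}$ witnesses the third part of $\omega$. ∎

**An invariant.** Call the edges of $G_1$ and the pairs $P_i$ *listed*. To each pair of nodes of $G_1$ we assign a relation on $G_2$, its *trace*:

| pair | trace |
|---|---|
| $(u,u)$ | $\mathit{id}$ |
| an $L_i$-edge, $0\le i\le n+1$ | $b_i$ |
| $P_i$, $0<i<n$ | $t_i$ |
| any other pair | $\top$ |

**Lemma 4.7.**

1. *The listed pairs form an acyclic directed graph. Every trace has full domain and range. If $r$ is the trace of a pair of distinct nodes, then $(\mathit{id}\cup r\cup r^{-1})^c=\top$.*
2. *If $(u,v)$ and $(v,w)$ are both listed, then the composition of their traces is $\top$.*
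3. *Let $(x,v)$, $(u,v)$, and $(u,y)$ be listed. Let $X$ contain the trace of $(u,v)$, let $B$ contain the other two traces, and suppose that $\alpha$ is empty. Then either the three pairs coincide and differ from all $P_i$, or, for some $1\le i\le n$, we have $(u,v)=P_{i-1}$, $(x,y)=P_i$, and $B\supseteq b_i$.*

*Proof.* Every listed pair leads from some $x_i$ to some $y_j$. This gives acyclicity and makes (2) vacuous. Every trace contains a permutation, and the last claim of (1) follows from (G4).

For (3), no node shows two letters. By (G1), $B$ contains no $t_j$, and it contains at most one of $b_1,\dots,b_n$. So $(x,v)$ and $(u,y)$ are $L_i$-edges for the same $i$, with $1\le i\le n$. If they are the same edge, all three pairs coincide. Otherwise, $(u,v)$ is $P_{i-1}$ or $P_i$, and (G3) excludes $P_i$. ∎

Call an expression $f$ *faithful* if $f(G_2)$ contains the trace of every pair in $f(G_1)$. Call it *good* if, in addition, whenever $P_i\in f(G_1)$ with $0<i<n$, the relation $f(G_2)$ contains $\mathit{id}$ or one of $H_{i,1},\dots,H_{i,k}$. Note that $f$ is good whenever $f(G_2)=\top$.

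**Lemma 4.8.** *Good expressions are closed under union, composition, and the operators in $O_m$.*

*Proof.* Unions are immediate, and faithful expressions are also closed under intersection.

*Composition.* Let $f$ and $g$ be faithful, $(u,v)\in f(G_1)$, and $(v,w)\in g(G_1)$. If $u\ne v\ne w$, then $(f\circ g)(G_2)=\top$ by Lemma 4.7(1) and (2). Otherwise, one factor is reflexive on $G_2$, and the other contains $(u,w)$ on $G_1$. On $G_2$, the composition then contains that other factor. So both faithfulness and goodness are preserved.

*The operators $C_\sigma$.* Their results are faithful by the above. The result of $C_0$ is reflexive, hence good. For $\sigma\ge1$, the last two summands are compositions of good expressions. Suppose that $P_i\in(X\circ Y)(G_1)$. As above, either $(X\circ Y)(G_2)=\top$ or, up to symmetry, $Y(G_2)$ is reflexive and $P_i\in X(G_1)\subseteq X_\sigma(G_1)$. In the latter case, the result on $G_2$ contains $X_\sigma(G_2)$, and $X_\sigma$ is good.

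*The operator $E^\cap$.* If the intersection of the arguments is nonempty on $G_1$, it contains a trace on $G_2$. Its projection is then $\mathit{id}$.

For the remaining operators we use the following observation.

> (∗) If $X$ and $B$ are faithful, $f(G_1)\subseteq U^4(G_1)$, and $f(G_2)\supseteq U(G_2)$, then $f$ is good.

Indeed, if $X(G_1)\cup B(G_1)\subseteq\mathit{id}$, then $f(G_1)\subseteq\mathit{id}$, while $f(G_2)$ is reflexive. Otherwise, $U(G_2)=\top$ by Lemma 4.7(1).

*The operator $\mathrm{Alarm}^\cap$.* If the result is nonempty on $G_1$, then by acyclicity $X(G_1)$ or $B(G_1)$ contains an unlisted pair. The trace of such a pair is reflexive. So $\alpha(G_2)=\mathit{id}$, and (∗) applies.

*The operators $F_\sigma$.* Suppose first that one of $X_1,\dots,X_k,B$ is reflexive on $G_2$. Then $\omega(G_2)$ or $\alpha(G_2)$ equals $\mathit{id}$, and (∗) applies.

Otherwise, these expressions, and also $X$, contain only listed pairs on $G_1$. By acyclicity, all $\lambda_a$, all $T_\tau$, and all $K_q$ with $q\ne q_0$ are empty on $G_1$, and so are $\alpha$ and $\omega$. The result on $G_1$ is therefore $B\circ X^{-1}\circ B$, together with $\mathit{id}$ if $\sigma=0$. The summand $\mathit{id}$ is good. So consider a pair $(x,y)$ with $(x,v),(u,y)\in B(G_1)$ and $(u,v)\in X(G_1)$.

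We have $U(G_2)=\top$. If $\alpha(G_2)$ or $\omega(G_2)$ is nonempty, the result on $G_2$ is $\top$, and we are done. Assume that both are empty, and apply Lemma 4.7(3). If the three pairs coincide and have trace $r$, then the result on $G_2$ contains $r\circ r^{-1}\circ r\supseteq r$, and nothing more is required.

There remains the case $(u,v)=P_{i-1}$ and $(x,y)=P_i$. We claim that
$$X_\tau(G_2)\supseteq H_{i-1,\tau}\quad\text{for every slot }\tau.\tag{4}$$
This is trivial for $i=1$. For $i>1$, each $X_\tau$ is good, contains $P_{i-1}$ on $G_1$, and is not reflexive on $G_2$. So $X_\tau(G_2)\supseteq H_{i-1,\varphi(\tau)}$ for some slot $\varphi(\tau)$. By Lemma 4.6, $T_\tau(G_2)$ then contains a symmetric cycle of length $2\varphi(\tau)+1$, depending only on $\varphi(\tau)$. This cycle has closed walks of every odd length from $2\varphi(\tau)+1$ onward. As the first part of $\omega$ is empty, $\varphi(\tau)\ge\tau$. As the second part is empty, $\varphi$ is injective. So $\varphi$ is the identity, which proves (4).

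If $i=n$, then (4) and Lemma 4.6 contradict the emptiness of $\omega(G_2)$. So $i<n$. The result on $G_2$ contains $t_i$ by (G2). It contains $\mathit{id}$ if $\sigma=0$, and it contains $H_{i,\sigma}$ if $\sigma\ge1$, by (4) and monotonicity. Hence it is good. ∎

*Proof of Proposition 4.2.* The labels, $\emptyset$, and $\mathit{id}$ are good. By Lemma 4.8, so is every expression of $\mathcal N(O_m)$. Since traces are nonempty, an expression that is nonempty on $G_1$ is nonempty on $G_2$, and thus does not express $e\ne\emptyset$. ∎

## 5 Path queries

For a finite graph $G$, the set $\{f(G)\mid f\in\mathcal N(O)\}$ can be computed by closing the edge relations, $\emptyset$, and $\mathit{id}$ under the operators. The same holds for the set of pairs of values on two finite graphs. This is the brute-force approach of [5]. By Theorem 3.2, it is a complete method for separating positive languages.

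**Theorem 5.1.** *Given finite sets $O_1$ and $O_2$ of positive operators, it is decidable whether $\mathcal N(O_1)\le^{\rm path}\mathcal N(O_2)$.*

*Proof.* By substitution, the inclusion holds if and only if each $q\in O_1$, viewed as a query over its argument labels, is expressible in $\mathcal N(O_2)$. For each $q$, run two searches in parallel. One looks for an expression equivalent to $q$. The other looks for a finite graph $G$ on which $q(G)$ is not the value of any expression. By Theorem 3.2(1), exactly one search succeeds. ∎

## 6 Boolean queries

In the same way, Theorem 3.2(2) lets us decide whether one given positive boolean query is expressible in $\mathcal N(O_2)$. Boolean expressibility is not compositional, however, so comparing two languages involves infinitely many queries.

**Theorem 6.1.** *Deciding whether $\mathcal N(O_1)\le^{\rm bool}\mathcal N(O_2)$, for finite sets of positive operators, is $\Pi^0_1$-complete. It remains so when $O_1$ is a fixed set of two binary operators and all operators are defined by expressions of $\mathcal N(\cap,{}^{-1})$.*

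*Proof.* By Theorem 3.2(2), a failure of the inclusion is certified by an expression of $\mathcal N(O_1)$ and two finite graphs, and such a certificate can be checked by brute force. Hardness follows from Propositions 4.1 and 4.2. ∎

In particular, although a finite certificate of separation always exists, there is no computable bound on the size of the smallest one.

### 6.1 A single edge label

The separating query of Section 4.3 uses more and more labels as $n$ grows. We now show that this is not the source of undecidability.

**Theorem 6.2.** *There is a finite set $O^+$ of positive operators such that, for every fixed $\Lambda$, the following problem is $\Pi^0_1$-complete: given a finite set $O_2$ of positive operators, is every boolean query of $\mathcal N(O^+)$ over $\Lambda$ expressible in $\mathcal N(O_2)$?*

We will encode labels by gadgets. To *attach a $j$-gadget* to a pair $(x,y)$ of nodes of a directed graph means to add a directed path on $j$ new nodes, with an edge from $x$ to each of them and from each of them to $y$. The edges of the path are the *inner edges*. For $j>1$ we require $x\ne y$.

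**Lemma 6.3.** *Let a directed graph arise by successively attaching gadgets to a graph without directed walks of length two. If it has edges $(u,v)$, $(x,u)$, $(x,v)$, $(u,y)$, and $(v,y)$, then $(u,v)$ is an inner edge of a gadget attached to $(x,y)$.*

*Proof.* The graph has no loops. A gadget node has only one older predecessor and only one older successor. So neither $x$ nor $y$ is newer than both $u$ and $v$. It follows that $u$ and $v$ are not both in the initial graph, for otherwise the walk $x,u,v$ would be too.

Suppose that $u$ is newer than $v$. Then $v$ is the older successor of the gadget of $u$, so $y$ lies in that gadget. The edge $(v,y)$ makes $v$ the older predecessor of the gadget as well. This is excluded for gadgets with more than one node. By symmetry, $v$ is not newer than $u$ either.

So $(u,v)$ is an inner edge. As a path has no triangles, $x$ and $y$ are the older predecessor and successor of its gadget. ∎

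*Proof of Theorem 6.2.* Membership in $\Pi^0_1$ is as before. For hardness, say that $u$ is *between* $x$ and $y$ if $(x,u),(u,y)\in X$. With $U=(\mathit{id}\cup X\cup X^{-1})^c$, define the positive operators
$$
\begin{aligned}
\Delta_2(X,Y)&=\{(x,y)\mid \exists u,v\text{ between $x$ and $y$}:\ (u,v)\in X\cap Y\}\ \cup\ (U\circ X^\circ\circ U),\\
\Delta_3(X)&=\{(x,y)\mid \exists u,v,w\text{ between $x$ and $y$}:\ (u,v),(v,w)\in X\}\ \cup\ (U\circ X^\circ\circ U).
\end{aligned}
$$
Let $O^+=O\cup\{\Delta_2,\Delta_3\}$ and $O_m^+=O_m\cup\{\Delta_2^\cap,\Delta_3^\cap\}$.

If $m\notin W$, the inclusion holds over every $\Lambda$: in the proof of Proposition 4.1, treat the new operators like $E$.

Let $m\in W$. We use one label $R$ and leave any others empty. Put $f_0=\Delta_3(R)$ and $f_j=\Delta_2(R,f_{j-1})$. Let $e^*$ be the expression $e$ of Section 4.3 with each $L_j$ replaced by $f_j$.

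*The graph $G_1^*$.* Start from $G_1$. For $j=n+1,\dots,1$ in turn, attach a 2-gadget to every $L_j$-edge and declare its inner edge to be an $L_{j-1}$-edge. Then attach a 3-gadget to every $L_0$-edge. The $R$-edges are all edges added with the gadgets. By induction on $j$, $f_j(G_1^*)$ contains all $L_j$-edges. So $e^*(G_1^*)\ne\emptyset$.

*The graph $G_2^*$.* Each of $b_0,\dots,b_n$ has a *private* pair, lying in none of the others. For $b_0$ any pair will do, since $-2^i\not\equiv1\pmod7$. For $b_i$, take a $\rho_i$-edge at a word whose $i$th letter differs from all its other letters.

Every node of $G_2^*$ will have a *color*, which is a node of $G_2$. For a relation $r$ on $G_2$, let $r^*$ relate two nodes when $r$ relates their colors. Start with the nodes of $G_2$, each colored by itself, and no edges. In each of countably many rounds, attach the following to every pair $(x,y)$ of nodes already present:

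- a 1-gadget of every color;
- if $(x,y)\in b_0^*$, a 3-gadget whose nodes all have the same color;
- for each $1\le j\le n+1$ with $(x,y)\in b_j^*$, a 2-gadget colored by a private pair of $b_{j-1}$.

This is permitted because every $b_j$ is irreflexive. Let $R_2$ be the resulting edge relation, which interprets $R$. By Lemma 6.3 and induction, $f_j(G_2^*)=b_j^*$. The coloring maps each $b_j^*$ into $b_j$, so $e^*(G_2^*)=\emptyset$.

*The invariant.* The listed pairs of $G_1^*$ are those of $G_1$, together with the $R$-edges. An old listed pair with trace $r$ now has trace $r^*$. An $R$-edge that was declared an $L_j$-edge has trace $R_2\cap b_j^*$. The other $R$-edges, which we call *plain*, have trace $R_2$. Unlisted pairs have trace $\mathit{id}$ or $\top$, as before.

We define $H_{i,\sigma}$ and goodness as before, using the relations $b_i^*$. Fact (G2) holds for the starred relations, and Lemma 4.6 persists by monotonicity. We verify the three parts of Lemma 4.7.

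1. Attaching gadgets to edges preserves acyclicity. Thanks to the 1-gadgets, all traces have full domain and range, $R_2\circ R_2=\top$, and $(R_2\cap b_j^*)^2=(b_j\circ b_j)^*$. The last claim now follows from (G4).
2. An inner edge of a 2-gadget meets no other listed pair except plain ones. So of two consecutive listed pairs, at least one is plain. A 1-gadget of a suitable color shows that the composition of their traces is $\top$.
3. If one of the three pairs is plain, then $X$ or $B$ contains $R_2$, so $\alpha\ne\emptyset$. If none is plain and one is an inner edge, then all three coincide. Otherwise all three are old, and the earlier argument applies.

These are the only properties of the graphs used in the proof of Lemma 4.8, so that lemma holds for $G_1^*$ and $G_2^*$. The label $R$ is good.

It remains to show that $\Delta_2$ and $\Delta_3$ turn faithful arguments into good results. If $X(G_2^*)$ is reflexive, then (∗) applies with $B=X$. Otherwise, $X(G_1^*)$ consists of listed pairs. Apply Lemma 6.3 to the graph of listed pairs. It shows that every pair $(x,y)$ in the result on $G_1^*$ is witnessed inside a gadget attached to $(x,y)$. So $(x,y)$ is an $L_j$-edge for some $j$, its trace is contained in $b_j^*$, and it is not a pair $P_i$ with $0<i<n$. Since the edges entering a gadget are plain, $X(G_2^*)\supseteq R_2$.

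If $j=0$, the inner edges are plain too, and for either operator the 3-gadgets of $G_2^*$ put $b_0^*$ in the result. If $j\ge1$, the operator must be $\Delta_2$, and $Y(G_2^*)\supseteq R_2\cap b_{j-1}^*$. The 2-gadgets of $G_2^*$ then put $b_j^*$ in the result.

Hence all expressions of $\mathcal N(O_m^+)$ are good, and none expresses $e^*\ne\emptyset$. As noted in Section 2, it does not matter that $G_2^*$ is infinite. ∎

### 6.2 Languages with intersection

In [5], the two comparisons were found to agree on the languages with intersection. For the positive ones, this is an instance of a general fact. Call an operator *linear* if it is a single pattern in which each argument labels exactly one edge. Composition, identity, intersection, converse, and the projections are linear.

**Theorem 6.4.** *Let $O_1$ be a finite set of positive operators containing $\cap$, and let $O_2$ be a finite set of linear operators. Then $\mathcal N(O_1)\le^{\rm bool}\mathcal N(O_2)$ if and only if $\mathcal N(O_1)\le^{\rm path}\mathcal N(O_2)$. In particular, the boolean comparison is decidable for such sets.*

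*Proof.* Assume the boolean inclusion. Let $q(\bar X)\in O_1$ and let $Q$ be a pattern of $q$. It suffices to find an expression of $\mathcal N(O_2)$ that contains $Q$ and is contained in $q$. Let $\beta\ge3$ bound the number of nodes of the patterns in $O_2$. Using distinct labels throughout, consider
$$e=\bigcap_{i=1}^{\beta+3}S_i\circ q(\bar X_i)\circ T_i.$$
An expansion of $e$ consists of $\beta+3$ *strands* from its source to its target. Let $G$ be the expansion that uses $Q$ in every strand.

Linear operators distribute over union. So some expression $f\in\mathcal N(O_2)$ without union and $\emptyset$ is nonempty on $G$, and its nonemptiness implies that of $e$. Let $H$ be its only expansion. There are homomorphisms $h:H\to G$ and $g:G'\to H$, for some expansion $G'$ of $e$. Let $u$ and $v$ be the images under $g$ of the source and target of $G'$, and let $I_i$ be the image of the other nodes of strand $i$. The labels force $h$ to map $u$ and $v$ to the source and target of $G$, and $I_i$ to the interior of strand $i$. So $u\ne v$, and the sets $I_i$ are pairwise disjoint. Each $I_i$ is connected and adjacent to both $u$ and $v$.

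Each occurrence of a subexpression in $f$ contributes a subgraph of $H$, attached to the rest of $H$ only at its source and target. Call its other nodes *internal*. We claim that some occurrence $f'$ has $u$ and $v$ as its source and target, in some order, and contains the image of a whole strand.

If neither $u$ nor $v$ is internal to $f$, take $f'=f$. Otherwise, take a minimal occurrence to which $u$ or $v$ is internal. Every $I_i$ that avoids its source and target is entirely internal to it, and there are at least $\beta+1$ such sets. One of them avoids all nodes of the pattern of the outermost operator. It is therefore internal to an immediate subexpression $f'$. Then $f'$ contains the image of the whole strand, including $u$ and $v$. By minimality, neither node is internal to $f'$. This proves the claim.

In $f'$, replace every $S_i$ by $S$, every $T_i$ by $\mathit{id}$, and every $\bar X_i$ by $\bar X$, obtaining $f''$. If $u$ is the source of $f'$, then $h$ and $g$ yield, respectively, the two containments
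$$S\circ Q\ \subseteq\ f''\ \subseteq\ S\circ q.$$
Substituting $\mathit{id}$ for $S$ finishes the proof. If $v$ is the source, we obtain instead $(S\circ Q)^{-1}\subseteq f''\subseteq(S\circ q)^{-1}$. Since patterns are connected, both $Q$ and $q$ become $\mathit{id}$ when all their arguments are $\mathit{id}$. So $\mathcal N(O_2)$ expresses $S^{-1}$, and we can apply converse to $f''$ and finish as before. ∎

## 7 Further research

Theorem 5.1 gives no useful complexity bound, and the exact complexity of the path comparison remains to be determined. Its proof also relies on comparing languages over all vocabularies. We do not know whether the path comparison is decidable over one fixed vocabulary.

For boolean queries, the border of decidability lies between Theorems 6.1 and 6.4. The operators of Section 4 use both unions and repeated arguments. Is the problem decidable when all operators on both sides are linear, with or without intersection? It would also be interesting to know whether it is decidable that a given language can stand in for converse, that is, whether $\mathcal N({}^{-1})\le^{\rm bool}\mathcal N(O_2)$. A further question is whether Theorem 6.2 holds for operators defined in $\mathcal N(\cap,{}^{-1})$.

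Finally, our undecidability results carry over to every larger class of operators, but the proof of Theorem 3.2 depends on preservation under homomorphisms. A natural next case for strong separation is that of operators defined with coprojection.
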